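# Extremum Seeking with a Single Time-Invariant Map for Unimodal Scalar and Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extremum seeking algorithms based on non-commutative maps cycle through several maps $x\mapsto x+s_k(J(x))$. This work shows that one map suffices. The step then depends only on the current cost measurement, with no exploration sequence, clock, randomness or stored data. Semi-global practical convergence is obtained with four distinct steps for radially unbounded scalar $C^1$ costs with a single critical point. It is obtained with $n+2$ distinct steps for strongly convex costs with Lipschitz gradient in $n\ge2$ variables. The convergence is uniform, tolerates sufficiently small measurement errors, and does not require the minimal value. If that value is known and measurements are exact, a map tuned to the convexity and Lipschitz constants gives global exponential convergence on the strongly convex class. If it is unknown, no map converges exactly for all such costs, and no continuous map converges practically. The constructions settle existence and are not designed for speed.

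*Keywords:* Extremum Seeking, Derivative-Free Optimization, Static Output Feedback, Discrete-Time Systems

## 1. INTRODUCTION

Extremum seeking (ES) steers the input of a system to a minimizer of a cost that can be measured but is otherwise unknown. A single measurement does not reveal in which direction the cost decreases. ES schemes therefore add a periodic dither (Krstić and Wang (2000); Choi et al. (2002); Dürr et al. (2013)), a random dither (Liu and Krstić (2015)), or stored information about the past.

A particularly lean class of discrete-time schemes was introduced in Feiling et al. (2018) and adapted to ES in Feiling et al. (2019). Its single-point version stores no measurements. It applies four maps in turn, and it descends because these maps do not commute. Feiling et al. (2020) treat $n$ variables, and their shortest exploration sequences have period $n+1$. Abdelfattah et al. (2026) use nested commutators for degenerate minima. All these algorithms need a counter that selects the next map. This work asks whether the counter can be removed: can one minimize an unknown cost by iterating a single map $x\mapsto x+s(J(x))$?

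Dither-free schemes do not answer this question. Sliding mode ES (Korovin and Utkin (1974); Drakunov et al. (1995)) compares the cost with a moving reference. The recent multi-variable version of Aminde et al. (2026), which also covers non-convex costs, uses a ramp, an integrator and a periodic schedule of directions. Efimov and Fridman (2025) estimate the time derivative of the output. The memory-restricted search of Doerr and Winzen (2011) may read a stored search point. We know of no earlier ES scheme whose step is a fixed function of the current measurement alone.

The main contribution of this paper is the construction of such schemes, for unimodal scalar costs and for smooth strongly convex costs in any dimension. We also show that, on the strongly convex class, exact convergence is possible when the minimal value is known and impossible when it is not.

Two ideas are borrowed. Switching laws that are periodic in the measured value, and sliding along their switching levels, come from sliding mode ES. Replacing time dependence by discontinuity is familiar from state feedback stabilization, see Brockett (1983) and Clarke et al. (1997). The new element is an arrangement of short and long steps that lets the cost pass the switching levels downward while keeping upward excursions bounded.

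*Notation.* The Euclidean norm is $|\cdot|$, and $\mathbb 1$ is the all-one vector. The minimizer of $J$ is $x^*$, and $J^*=J(x^*)$. For $0<\mu<L$, the set $\mathcal S(\mu,L)$ consists of the $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. They satisfy $2\mu(J-J^*)\le|\nabla J|^2\le 2L(J-J^*)$.

## 2. PROBLEM STATEMENT

We consider the problem $\min_{x\in\mathbb R^n}J(x)$ under one of two assumptions.

**Assumption 1.** $n=1$, $J\in C^1$ is radially unbounded, and $J'(x)(x-x^*)>0$ for $x\ne x^*$.

**Assumption 2.** $J\in\mathcal S(\mu,L)$ for some $\mu$ and $L$.

Assumption 1 is that of Feiling et al. (2019), with $C^1$ in place of $C^2$. Their single-point algorithm is

$$x_{k+1}=x_k+\sqrt h\,s_k(J(x_k)),\tag{1}$$

where the functions $s_k$ repeat with period $m=4$ and are chosen such that

$$x_{k+m}=x_k-h\nabla J(x_k)+O(h^{3/2}).\tag{2}$$

If all $s_k$ coincide, applying (2) to constant costs forces $s_k=0$. We therefore drop (2) and study

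$$x_{k+1}=x_k+s(y_k),\qquad y_k=J(x_k)+d_k,\tag{3}$$

with a fixed *law* $s:\mathbb R\to\mathbb R^n$ and measurement errors $d_k$. The law has access to neither $k$ nor $x_k$.

Let $\Delta\ge\delta>0$. We say that $s$ *solves the $(\Delta,\delta)$-problem* for a class of costs if there are $N\in\mathbb N$ and $\bar d>0$ with the following property. For every $J$ in the class, every $x_0$ with $J(x_0)\le J^*+\Delta$, and all errors $|d_k|\le\bar d$:

- **(P1)** $J(x_k)\le J(x_0)+\delta$ for all $k\ge0$;
- **(P2)** $J(x_k)\le J^*+\delta$ for all $k\ge N$.

Our laws for this problem are $P$-periodic in $y$. Call $C_j=[jP,(j+1)P)$ a *cell*, and call $j\in\mathbb Z$ *regular* if $J^*+\delta/2\le jP\le J^*+\Delta+P$. It is enough to show that the measurement passes each regular cell downward.

**Lemma 1.** Let $P\le\delta/8$ and $\bar d\le P/2$. Suppose there is an $N_0$ such that all trajectories satisfy:

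(a) $|y_{k+1}-y_k|<P$ whenever $y_k\le J^*+\Delta+3P$.

(b) If $y_k\in C_j$ with $j$ regular, then $y$ leaves $C_j\cup C_{j+1}$ within $N_0$ further steps, and its first exit is downward.

Then (P1) and (P2) hold with $N=\lceil N_0\Delta/P\rceil$.

**Proof.** There are at most $\Delta/P$ regular indices. The smallest one, $j_0$, satisfies $j_0P<J^*+\delta/2+P$.

If $y_0\ge j_0P$, the cell of $y_0$ is regular. By repeated use of (b), $y$ falls below $j_0P$ within $N$ steps. Until then $y_k<y_0+2P$, so $J(x_k)\le J(x_0)+3P$.

By (a), a measurement below $j_0P$ can leave that range only into $C_{j_0}$. By (b), it then returns without reaching $(j_0+2)P$. Hence, from the first time that $y_k<j_0P$ onward, $J(x_k)\le J^*+\delta/2+3P+\bar d\le J^*+\delta$. ∎

## 3. MAIN RESULTS

### 3.1 Scalar Case

For an integer $\kappa\ge2$ put

$$\beta_1=4\kappa^2,\qquad \beta_2=3\kappa\beta_1,\qquad \Pi=3\kappa\beta_2 .$$

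The points of $\{0,\beta_1,2\beta_1,\dots,\Pi-\beta_2\}+\Pi\mathbb Z$ are called *gates*, and those of $\Pi\mathbb Z$ *main gates*. The distance from a gate to the preceding one is $\beta_2$ for a main gate and $\beta_1$ otherwise. Define

$$\sigma(\zeta)=\begin{cases}-2\beta_2,&\zeta\in[b,b+\kappa),\ b\text{ a main gate},\\-2\beta_1,&\zeta\in[b,b+\kappa),\ b\text{ any other gate},\\ 2\kappa,&\zeta\in[b+\kappa,b+2\kappa),\ b\text{ a gate},\\ 1,&\text{otherwise.}\end{cases}\tag{4}$$

We call $[b,b+\kappa)$ a *launch zone*, $[b+\kappa,b+2\kappa)$ a *skip zone*, and the remaining intervals *belts*. This function produces descent for both signs of the slope.

**Lemma 2.** Let $\zeta_{k+1}=\zeta_k+a_k\sigma(\zeta_k)$ with $\zeta_0\in[0,\Pi)$. Suppose that, until $\zeta$ leaves $[0,2\Pi)$, either all $a_k\in[1,\kappa]$ or all $a_k\in[-\kappa,-1]$. Then $\zeta$ leaves $[0,2\Pi)$ within $\Pi^2$ steps, and its first exit is downward.

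**Proof.** *Positive slopes.* A step from the skip zone of $b$ ends in $[b+3\kappa,\,b+2\kappa+2\kappa^2)$, which lies in the belt above $b$. A belt step raises $\zeta$ by an amount in $[1,\kappa]$, so it cannot pass over a launch zone. Thus a point outside the launch zones reaches the next launch zone above it within $\beta_2$ steps.

Let $b^-$ be the gate preceding $b$. A launch at $b$ ends below $b+\kappa-2(b-b^-)<b^-$. Successive launches therefore occur at strictly decreasing gates, the first of which is at most $\Pi$. So $\zeta$ stays below $\Pi+\kappa$ and becomes negative within $(\Pi/\beta_1+1)(\beta_2+1)\le\Pi^2$ steps.

*Negative slopes.* Now each launch raises $\zeta$ by at least $2\beta_1$. A launch at the gate $0$ ends below $\kappa+2\kappa\beta_2\le\Pi$. A launch at another gate of $[0,\Pi)$ ends below $\Pi-\beta_2+\kappa+2\kappa\beta_1\le\Pi$. After fewer than $\Pi$ initial launches, $\zeta$ is thus in a belt or skip zone inside $[0,\Pi)$.

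A belt step now ends in the same belt or in the skip zone directly below it. A step from the skip zone of $b$ ends in $[b+\kappa-2\kappa^2,\,b)$, which lies in the belt below $b$. No launch zone is visited again, and $\zeta$ decreases by at least one per step. ∎

**Theorem 1.** Let $0<c\le G$ and $\Delta\ge\delta>0$. Consider the costs that satisfy Assumption 1 and

$$|J'|\le G\ \text{ where } J-J^*\le\Delta+\delta,\qquad |J'|\ge c\ \text{ where } \tfrac\delta4\le J-J^*\le\Delta+\delta .$$

Choose an integer $\kappa\ge 2G/c+1$ and $0<\eta\le\delta/(8\Pi)$. Then the four-valued law

$$s(y)=\frac{2\eta}{c}\,\sigma(y/\eta)\tag{5}$$

solves the $(\Delta,\delta)$-problem for this class, with $\bar d=\eta/2$.

**Proof.** Let $P=\eta\Pi$ and $\zeta_k=y_k/\eta$. Note that $G|s|\le2\kappa\beta_2\eta<P$.

Suppose $y_k\le J^*+\Delta+3P$. Along the segment from $x_k$ to $x_{k+1}$, the bound $|J'|\le G$ holds as long as $J\le J^*+\Delta+\delta$. So $J$ varies by less than $P$ on the segment and never reaches that level. The mean value theorem gives $\zeta_{k+1}=\zeta_k+a_k\sigma(\zeta_k)$ with

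$$a_k=\frac{2J'(\xi_k)}{c}+\frac{d_{k+1}-d_k}{\eta\,\sigma(\zeta_k)}$$

for some $\xi_k$ on the segment. The last term has modulus at most one. Hence $|a_k|\le\kappa$, which gives (a) of Lemma 1.

If also $y_k\ge J^*+\delta/2$, then $J\ge J^*+\delta/4$ on the segment. Therefore $|a_k|\ge1$, and $a_k$ has the sign of $J'$ there. Consecutive segments share an end point, so this sign is constant while $y$ stays in $C_j\cup C_{j+1}$ with $j$ regular. Lemma 2, applied to $\zeta-j\Pi$, gives (b). ∎

### 3.2 Multi-Variable Case

For $n\ge2$, the slope along a given direction can be arbitrarily small even where the gradient is large, so Lemma 2 does not apply. We use a different mechanism. Let $v_1,\dots,v_n$ be the standard basis and $v_0=-\mathbb 1/\sqrt n$.

Given $K\in\mathbb N$ and $w>0$ with $W:=(nK+1)w<P$, divide $[0,P)$ from the top into the zones

$$Z_m=[P-(m+1)w,\;P-mw),\quad m=0,\dots,nK,\qquad Z_{nK+1}=[0,P-W).$$

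For step lengths $0<\varepsilon\le\ell$, define the $P$-periodic law

$$s(y)=\begin{cases}\ell\,v_0,&y\in Z_0,\\ \varepsilon\,v_i,&y\in Z_m,\ \ 1\le m\le nK,\ \ i\in\{1,\dots,n\},\ \ i\equiv m \pmod n,\\ \varepsilon\,v_0,&y\in Z_{nK+1}.\end{cases}\tag{6}$$

Here $Z_0$ is the *skip zone*, $Z_1,\dots,Z_{nK}$ are the *layers*, and $Z_{nK+1}$ is the *belt*. The skip zone and the layers together form the *gate*. The same names are used in every cell.

While $v_0$ is a good descent direction, the trajectory follows it and jumps over the layers. When $v_0$ points uphill, the trajectory enters the layers from below. To pass them, it must slide along a level set until all partial derivatives are almost non-negative. At that point $v_0$ points downhill again.

**Theorem 2.** Let $n\ge2$, $0<\mu<L$ and $\Delta\ge\delta>0$. There are $K,P,\ell,w,\varepsilon$, depending only on these data, such that the $(n+2)$-valued law (6) solves the $(\Delta,\delta)$-problem for $\mathcal S(\mu,L)$.

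Appendix A gives the parameters and the proof. The main difficulty is to exclude trajectories that circulate inside one gate forever.

**Remark 1.** For $\Delta>\delta$, the number $n+2$ is within one of the minimum. If $s$ takes at most $n$ values, some unit vector $u$ satisfies $u^\top s\ge0$. Then $u^\top x_k$ never decreases, and (P2) fails for $J=\frac\mu2|x|^2$ and $x_0=\sqrt{2\Delta/\mu}\,u$.

Theorems 1 and 2 give convergence of the kind stated in Feiling et al. (2019, Theorem 2), with one tuning parameter.

**Corollary 1.** For each $n$ there are finite-valued laws $s^h$, $h\in(0,1)$, with $|s^h|\le h$ and the following property. Let $J$ satisfy Assumption 1 if $n=1$, and Assumption 2 if $n\ge2$. For all $\delta_1>\delta_2>0$ there is an $h^*>0$ such that, for each $h<h^*$ and some $N=N(h)$, the error-free trajectories with $|x_0-x^*|\le\delta_1$ satisfy $|x_k-x^*|\le\delta_2$ for all $k\ge N$.

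**Proof.** Choose $\Delta_0\ge\delta_0>0$ such that $\{J\le J^*+\Delta_0\}$ contains the larger ball and $\{J\le J^*+\delta_0\}$ lies in the smaller one.

For $n=1$, use (5) with $c=h$, $G=1/h$ and $\eta=h^2/\Pi$. By compactness, the hypotheses of Theorem 1 hold for $(\Delta_0,\delta_0)$ once $h$ is small.

For $n\ge2$, use Theorem 2 with $\mu=\delta=h$ and $L=\Delta=1/h$. The bound $\ell\le h$ follows from (A.2). ∎

### 3.3 Exact Convergence and Continuity

In Feiling et al. (2019), some generating functions give vanishing oscillations when $J^*=0$. A self-similar version of our laws does so with a single map, and globally.

**Theorem 3.** Let $n\ge1$ and $0<\mu<L$. There are a law $\tilde s$ and constants $\Gamma\ge1$, $\alpha\in(0,1)$ such that, for all $J\in\mathcal S(\mu,L)$ with $J^*=0$ and all $x_0\in\mathbb R^n$, the error-free trajectory satisfies

$$|x_k-x^*|\le\Gamma\alpha^k|x_0-x^*|,\qquad k\ge0 .$$

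The proof is in Appendix B. When $J^*$ is unknown, both the discontinuity of $s$ and the residual error are unavoidable. Part (i) below is an obstruction in the spirit of Brockett (1983).

**Theorem 4.** Let $n\ge1$, $0<\mu<L$ and $d_k=0$.

(i) If $\Delta\ge3\delta$, no continuous law achieves (P1) and (P2) on $\mathcal S(\mu,L)$.

(ii) For every function $s:\mathbb R\to\mathbb R^n$ there are a cost $J\in\mathcal S(\mu,L)\cap C^\infty$ and an $x_0$ such that $x_k\not\to x^*$.

**Proof.** Put $V(x)=\frac{\mu+L}{4}|x|^2$.

(i) We use the following case of Horn (1970, Theorem 6). Let $S_0\subset S_1\subset S_2\subset\mathbb R^n$ be non-empty convex sets, with $S_0,S_2$ compact and $S_1$ open. Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, with $F^k(S_1)\subset S_2$ for all $k$ and $F^k(S_1)\subset S_0$ for all $k\ge N$. Then $F$ has a fixed point in $S_0$.

Apply this to $F(x)=x+s(V(x)+2\delta)$ and the sets $\{V\le\delta\}$, $\{V<\Delta\}$, $\{V\le\Delta+\delta\}$. The hypotheses follow from (P1) and (P2) for the cost $V+2\delta$. Hence $s(z)=0$ for some $z\in[2\delta,3\delta]$. For the cost $V$, every point with $V(x_0)=z$ is then fixed, which contradicts (P2).

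(ii) If $s(z)=0$ for some $z$, take $J=V+z-1$ and $V(x_0)=1$. Otherwise the sets $\{|s|\ge1/m\}$, $m\ge1$, cover $\mathbb R$. By Baire's theorem one of them, $E$, is dense in an open interval $I$. Fix $z\in I$ and any $x_0$, and put $J_0=V+z$ and $k_0=0$.

Suppose $J_r\in\mathcal S(\mu,L)\cap C^\infty$ agrees with $J_0$ near $0$. If its trajectory from $x_0$ does not converge to $0$, we are done. If it does, its points are pairwise distinct, since a convergent periodic sequence is constant and $s$ has no zero. Pick $k_{r+1}>k_r$ with $x_{k_{r+1}}\ne0$ and $J_r(x_{k_{r+1}})\in I$.

Obtain $J_{r+1}$ by adding a smooth bump supported in a ball around $x_{k_{r+1}}$ that contains neither $0$ nor an earlier iterate. By density, we can achieve $J_{r+1}(x_{k_{r+1}})\in E$ with a bump whose derivatives of orders $0,\dots,r+2$ have norm at most $2^{-r-2}(L-\mu)$.

The Hessians of the bumps sum to at most $(L-\mu)/2$ in norm. So all $J_r$, and their limit $J$, belong to $\mathcal S(\mu,L)\cap C^\infty$. Later bumps change neither $x_0,\dots,x_{k_r}$ nor the costs at these points. The trajectory of $J$ therefore makes a step of length at least $1/m$ at every time $k_r$, $r\ge1$, and it does not converge. ∎

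## 4. EXAMPLES

The following two examples can be followed by hand.

First, take $\kappa=2$ in Lemma 2. Then $\Pi=576$, and the gates in $[0,\Pi)$ are $0,16,\dots,480$. For the constant slope $a=5/4$, short climbs alternate with launches:

$$110,\ 111.25,\ 112.5,\ 72.5,\ \dots,\ 80,\ 40,\ \dots,\ 48.75,\ 8.75,\ \dots$$

For $a=-1$ and a start in a launch zone, one obtains

$$448,\ 480,\ 512,\ 511,\ \dots,\ 483,\ 479,\ \dots,\ 467,\ 463,\ \dots$$

The first two launches go uphill. If all gates were equally spaced and used the step $-2\beta_1$, this would continue forever. The long belt above $480$ ends the resonance, and afterwards all launch zones are skipped.

Second, consider (6) with $n=2$ and $J(x)=|x|^2$, in the idealized limit of infinitely thin cells. From $(0,r)$, the trajectory follows $v_0$ to $(-r/2,r/2)$, where the cost has halved. There it enters a gate from below. Since $v_2$ points uphill and $v_1$ downhill, it is caught between two layers and slides along the circle to $(0,r/\sqrt2)$. It then passes the remaining layers, and the pattern repeats.

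## 5. CONCLUSION

A single piecewise constant function of the measured cost achieves semi-global practical ES for unimodal scalar costs and for smooth strongly convex costs. Non-commuting maps are thus needed for the gradient approximation (2), but not for convergence. With an unknown minimal value, removing the clock requires a discontinuous law and leaves a residual error.

For $n\ge2$ our parameters are very conservative. The guaranteed convergence time and error tolerance deteriorate rapidly with $n$ and $L/\mu$. It remains open how fast a single map can be, and whether Theorem 2 extends to non-convex costs.

## Appendix A. PROOF OF THEOREM 2

**Parameters.** Any $n$ of the unit vectors $v_0,\dots,v_n$ are linearly independent. Hence there is a $\theta=\theta(n)\in(0,1]$ such that

$$\Big|\sum_{i=0}^n\tau_iv_i\Big|\ge\theta\sum_{i=0}^n\tau_i\quad\text{if all }\tau_i\ge0\text{ and some }\tau_i=0.\tag{A.1}$$

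Set

$$D=2\sqrt{2(\Delta+\delta)/\mu},\qquad G=L(D+1),\qquad c=\sqrt{\mu\delta/2},\qquad A=\frac{4L}{\mu\theta^2},$$

$$\gamma=\frac{c}{4\sqrt n},\qquad \rho=\frac{c}{4nL(1+A)},\qquad K=\Big\lceil\frac{D}{\theta\rho}\Big\rceil,\qquad P=\min\Big\{\frac\delta8,\frac{\gamma^2}{6L}\Big\}.$$

For $\ell>0$, let $Q=1+\lceil(1+A)\ln(D/(\theta\ell))\rceil$ and $M=(Q+1)^n$. Since $M\ell\to0$ as $\ell\to0$, we can fix $\ell$ with

$$\ell\le\min\Big\{\frac12,\ \rho,\ \frac{\gamma}{4L},\ \frac{P}{3G}\Big\},\qquad (1+\sqrt n)M\ell\le\frac\rho2.\tag{A.2}$$

Finally, put

$$W=\frac{L\ell^2}{2},\qquad w=\frac{W}{nK+1},\qquad\varepsilon=\frac{w}{4G},\qquad\bar d=\frac{\mu\varepsilon^2}{4}.$$

Using $\gamma\le G$ and $\mu\le G$, we obtain

$$W\le\frac{\gamma\ell}{8}\le\frac{P}{24},\qquad\varepsilon\le\ell,\qquad\bar d\le\frac w{16},\qquad\frac{3P}{\gamma}+2\ell\le\frac\gamma L.\tag{A.3}$$

**Basic estimates.** Write $g_i(x)=\nabla J(x)^\top v_i$. Consider a step $x_{k+1}=x_k+\tau v_i$ with $\tau\in\{\varepsilon,\ell\}$. Strong convexity gives

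$$\tau g_i(x_k)+\tfrac\mu2\tau^2\le J(x_{k+1})-J(x_k)\le\tau g_i(x_{k+1})-\tfrac\mu2\tau^2 .$$

Since $|d_{k+1}-d_k|\le\mu\tau^2/2$, the measured values satisfy

$$\tau g_i(x_k)\le y_{k+1}-y_k\le\tau g_i(x_{k+1}).\tag{A.4}$$

The set $\{J\le J^*+\Delta+\delta\}$ lies in the ball of diameter $D$ centered at $x^*$. A step with $y_k\le J^*+\Delta+3P$ starts in this set, so $|\nabla J|\le G$ along it, and it also ends in the set. By (A.4), a step of length $\varepsilon$ changes $y$ by at most $w/4$ and cannot pass over a zone. A skip step changes $y$ by at most $P/3$. This proves (a) of Lemma 1.

Now fix a regular $j$. All steps considered below start in $C_j\cup C_{j+1}$, where $J-J^*\ge\delta/4$ and hence $|\nabla J|\ge c$. The *length* of a piece of trajectory is the sum of its step lengths. From (A.1) we obtain:

**(F)** A piece that omits one of the directions $v_0,\dots,v_n$ has length at most $D/\theta$, and it has at most $N_1:=\lceil D/(\theta\varepsilon)\rceil$ steps.

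Since $n\ge2$, this applies to every piece that uses at most two directions.

**Lemma 3.** Let a piece start at $x$ and end at $x'$, with both measurements in the same gate. Suppose it uses only directions $v_i$ with $i\in S\subsetneq\{0,\dots,n\}$. If $\lambda\ge\ell$ and $g_i(x)\ge-L\lambda$ for all $i\in S$, then its length $T$ is at most $A\lambda$.

**Proof.** Strong convexity and (A.1) give

$$-L\lambda T+\tfrac\mu2\theta^2T^2\le J(x')-J(x)\le W+2\bar d\le L\ell^2 .$$

If $T\ge\lambda$, the right side is at most $L\lambda T$, so $T\le A\lambda$. If $T<\lambda$, the claim follows from $A\ge1$. ∎

Call $x_k$ *aligned* if $y_k$ lies in a skip zone and $g_i(x_k)\ge-c/(4n)$ for $i=1,\dots,n$.

**Lemma 4.** From an aligned iterate in $C_j\cup C_{j+1}$, the measurement decreases monotonically until it is below $jP$. This takes at most $N_1$ steps.

**Proof.** At an aligned point $x$,

$$\sum_{i=1}^ng_i\ge\sum_{i=1}^n|g_i|-\frac c2\ge\frac c2 ,$$

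so $g_0(x)\le-2\gamma$. Therefore $g_0\le-\gamma$ on the segment $\{x+tv_0:0\le t\le\gamma/L\}$. By (A.4), a step of length $\tau$ within this segment lowers $y$ by at least $\gamma\tau$.

A skip step thus lowers $y$ by more than $W$ and at most $P/3$, so it ends in the belt of the same cell. A belt step ends in the same belt or in the skip zone below. Hence only $v_0$ is used while the trajectory is on the segment.

As long as $y\ge jP$, the distance travelled is at most $2P/\gamma$. By (A.3), the next step then also stays on the segment. The time bound follows from (F). ∎

For $1\le m\le nK+1$, say that the trajectory *climbs* $Z_m$ at time $k$ if $y_k\in Z_{m-1}$ and, for some $k'<k$,

$$y_{k'},\dots,y_{k-1}\in Z_m,\qquad y_{k'}\le\sup Z_m-\tfrac34w .$$

In particular, a trajectory climbs a layer if it enters it from the zone below and next leaves it upward.

**Lemma 5.** If the trajectory climbs the belt or the lowest layer $Z_{nK}$ of a cell, it reaches an aligned iterate within $2N_1$ steps without leaving that cell.

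**Proof.** *No return.* Suppose it climbs $Z_m$, $m\ge2$, at time $k$, with $k'$ as above. Let $b=\sup Z_m$, and let $v,v'$ be the directions of $Z_m,Z_{m-1}$. Assume that, before leaving $Z_{m-1}$ upward, there is a first $k''>k$ with $y_{k''}\le b-\frac34w$.

Between $k'$ and $k''$ the trajectory makes $p>0$ steps along $v$ and $p'>0$ steps along $v'$. The first and last of these steps are along $v$. Let $t,t'$ be the running counts of the two kinds of steps, interpolated linearly along each step.

The quantity $p't-pt'$ is positive after the first step and negative before the last. It increases along $v$-steps, so it vanishes at some point $z$ of a $v'$-step. There $t/p=t'/p'\in[0,1]$, so $z$ lies on the segment from $x_{k'}$ to $x_{k''}$. Convexity gives

$$J(z)\le b-\tfrac34w+\bar d .$$

But the $v'$-step starts with $y\ge b$, so $J(z)\ge b-\bar d-\frac14w$. These bounds contradict $\bar d\le w/16$.

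By (F), the trajectory leaves $Z_m\cup Z_{m-1}$ within $N_1$ steps. It must do so upward, and it thereby climbs $Z_{m-1}$.

*Alignment.* By induction, the layers are climbed at times $k_{nK}<\dots<k_1$. Between $k_{nK}$ and $k_1$ only $v_1,\dots,v_n$ are used, so (F) applies to this whole piece. It contains the $K$ disjoint time intervals $[k_{rn},k_{(r-1)n+1}]$, $r=1,\dots,K$. On one of them the length is at most $D/(\theta K)\le\rho$.

By (A.4), $g_i(x_{k_m})>0$, where $v_i$ is the direction of $Z_m$. At the end of the chosen interval we therefore have $g_i\ge-L\rho$ for $i=1,\dots,n$. By Lemma 3, the remaining length up to $k_1$ is at most $A\rho$. Hence $g_i(x_{k_1})\ge-L(1+A)\rho=-c/(4n)$, and $x_{k_1}$ is aligned. ∎

**Lemma 6.** There is an $N_2$, depending only on the parameters, such that a trajectory in a gate leaves it or reaches an aligned iterate within $N_2$ steps.

**Proof.** Consider a stay in one gate with no aligned iterate. A *loop* is the piece between two successive visits to $Z_0$. It consists of one skip step followed by zero or more layer steps. Its *depth* is the largest $m$ for which it visits $Z_m$.

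At the end $x$ of a loop of depth $m$ and length $\lambda$, we have

$$g_i(x)\ge-L\lambda,\qquad 0\le i\le\min\{m,n\}.\tag{A.5}$$

For $i\ge1$, this holds because the loop contains a step from $Z_i$ to $Z_{i-1}$, after which $g_i>0$ by (A.4). For $i=0$, the skip step changes $y$ by at least $-W$. After it, $g_0\ge-W/\ell\ge-L\ell$, and the remaining length is $\lambda-\ell$.

By (A.5), a loop of depth at least $n$ has length greater than $\rho$, since otherwise its end would be aligned. We show next that such loops occur regularly.

Consider a run of consecutive loops of depth at most $m$, where $m\le n-1$. It uses only $v_0,\dots,v_m$. Let $\lambda_1,\dots,\lambda_p$ be the lengths of its loops of depth exactly $m$. Let $T_r$ be the length from the start of the $r$-th of these loops to the end of the run. Lemma 3 and (A.5) give $T_r\le(1+A)\lambda_r$. Consequently,

$$T_{r+1}\le T_r-\lambda_r\le\Big(1-\frac1{1+A}\Big)T_r .$$

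Since $T_1\le D/\theta$ and $T_p\ge\ell$, it follows that $p\le Q$.

These $p$ loops split the run into at most $Q+1$ runs of smaller depth. By induction on $m$, the run has at most $(Q+1)^{m+1}-1$ loops. Thus any $M$ consecutive loops include one of depth at least $n$.

A loop of length $\lambda$ changes $\mathbb 1^\top x$ by exactly $\lambda-(1+\sqrt n)\ell$. By (A.2), any $M$ consecutive loops therefore raise $\mathbb 1^\top x$ by at least $\rho/2$. This quantity varies by at most $\sqrt nD$, so there are at most $M(2\sqrt nD/\rho+1)$ loops.

By (F), each loop has at most $N_1+1$ steps. The same bound holds for the parts before the first and after the last visit to $Z_0$, and for a stay that never visits $Z_0$. ∎

**Proof of Theorem 2.** It remains to verify (b) of Lemma 1. Let $y_k\in C_j$.

*Start in the belt.* By (F), the trajectory leaves the union of the belt and $Z_{nK}$ within $N_1$ steps. If it leaves downward, we are done. Otherwise it has climbed $Z_{nK}$, and Lemmas 5 and 4 take it below $jP$.

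*Start in the gate.* By Lemma 6, one of three events occurs within $N_2$ steps.

1. An aligned iterate is reached. Then Lemma 4 applies.
2. The gate is left downward. The trajectory is then in the belt of $C_j$, which was treated above.
3. The gate is left upward. This requires a skip step, which ends in the lowest third of $C_{j+1}$ with $g_0>0$ by (A.4). Since $g_0$ is non-decreasing along $v_0$, (A.4) shows that $y$ keeps increasing in the belt. The trajectory climbs this belt within $N_1$ steps, and Lemmas 5 and 4 take it below $jP$.

In every case $y$ stays in $C_j\cup C_{j+1}$ until it exits downward. So (b) holds with $N_0=N_2+4N_1$. ∎

## Appendix B. PROOF OF THEOREM 3

Set $\tilde s(y)=0$ for $y\le0$. We define $\tilde s$ for $y>0$ so that, for some $q>1$, property (b) of Lemma 1 holds for all cells $\tilde C_j=[q^{2j},q^{2j+2})$, $j\in\mathbb Z$, with a common $N_0$. Repeated use of (b) then gives

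$$J(x_k)\le q^{\,4-2\lfloor k/N_0\rfloor}J(x_0).$$

The theorem follows from $\frac\mu2|x-x^*|^2\le J(x)\le\frac L2|x-x^*|^2$.

*The case $n=1$.* Take an integer $\kappa\ge4\sqrt{L/\mu}$ and

$$\tilde s(y)=\eta\sqrt{2y/\mu}\;\sigma(\eta^{-1}\ln y),\qquad q^2=e^{\eta\Pi}.$$

The function $\sqrt J$ is $\sqrt{L/2}$-Lipschitz. For $\eta$ small enough, depending only on $\kappa$ and $L/\mu$, the ratio $\sqrt{J(x_k)/J(\xi)}$ therefore lies in $[\frac12,2]$ for all $\xi$ between $x_k$ and $x_{k+1}$. In particular, no step reaches $x^*$, so $J'$ keeps its sign.

The variable $\zeta_k=\eta^{-1}\ln J(x_k)$ satisfies $\zeta_{k+1}=\zeta_k+a_k\sigma(\zeta_k)$ with

$$a_k=\sqrt{\frac2\mu}\;\frac{J'(\xi_k)}{\sqrt{J(\xi_k)}}\;\sqrt{\frac{J(x_k)}{J(\xi_k)}}.$$

Hence $1\le|a_k|\le\kappa$, and Lemma 2 gives (b).

*The case $n\ge2$.* Let $s$ be the law of Appendix A for $\Delta=\delta=1$, and put $q^2=1+P\le2$. Define $\tilde s(y)=s(y-1)$ on $\tilde C_0=[1,1+P)$, and extend it by $\tilde s(q^2y)=q\,\tilde s(y)$.

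If $x_k$ is a trajectory for $J$, then $x_k/q$ is a trajectory for $q^{-2}J(q\,\cdot)$. This cost again belongs to $\mathcal S(\mu,L)$ and has minimal value zero. It therefore suffices to prove (b) for $j=0$.

On $\tilde C_0$, the algorithm coincides with that of Appendix A for the cost $J-1$, for which the index $0$ is regular. Lemmas 5 and 6 concern a single cell. They thus hold in $\tilde C_0$ and, by scaling, in $\tilde C_1$, where alignment gives $g_0\le-2q\gamma\le-2\gamma$.

Only Lemma 4 and event 3 in the proof of Theorem 2 involve both cells. Since $q^4\le1+3P$ and $q\ell\le1$, the gradient bound $G$ remains valid there. Both arguments carry over because of the following four facts.

- A skip step in $\tilde C_1$ along which $g_0\le-\gamma$ lowers $y$ by at least $q\gamma\ell>q^2W$ and at most $qP/3$. It ends in the belt of $\tilde C_1$.
- A belt step in $\tilde C_1$ changes $y$ by at most $qw/4<w$. It cannot pass over the skip zone of $\tilde C_0$.
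- The descent through both cells has length at most $3P/\gamma+2\ell\le\gamma/L$, by (A.3).
- An upward exit from $\tilde C_0$ ends in the lowest third of $\tilde C_1$.

Hence (b) holds for $j=0$, and therefore for all $j$. ∎
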